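\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,xspace,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\PlP}{$\mathcal{P}$\xspace}
\newcommand{\PlQ}{$\mathcal{Q}$\xspace}
\newcommand{\etal}{\emph{et al.}\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\reach}{reach}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Simple Algorithm for the One-Round\\ Discrete Voronoi Game on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a multiset of $n$ voters on the real line. Player \PlP places $k$ points, and player \PlQ answers with $\ell$ points. Each voter goes to the player with the nearest point, and ties go to~\PlP. De Berg, Kisfaludi-Bak and Mehr proved that the number of voters \PlP can guarantee himself, and a strategy that does so, can be computed in $O(kn^4)$ time. They asked for a simpler and possibly faster algorithm.

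We give a short, self-contained proof of their theorem, for all multisets and all $k,\ell\geq 1$. The algorithm evaluates a single recurrence. It takes $O(n^4)$ time when implemented naively and $O(n^3)$ time with one precomputed table. Here $n$ counts voters with multiplicity, and arithmetic operations have unit cost.
\end{abstract}

\section{Introduction}
In a Voronoi game two competitors open facilities, and every client is served by the nearest one. Ahn~\etal~\cite{ahn} introduced these games for a continuum of clients and players who move in turns. Cheong~\etal~\cite{cheong} and Fekete and Meijer~\cite{fekete} studied the one-round version, in which the second player sees all facilities of the first before she places any of her own. This paper is about the one-round game with finitely many clients on a line.

\mypara{The one-round discrete game.}
An instance consists of a multiset $V$ of $n$ points in $\Reals^d$, the \emph{voters}, and two integers $k,\ell\geq 1$. Player \PlP chooses a set $P$ of $k$ points. Knowing $P$, player \PlQ chooses a set $Q$ of $\ell$ points. She wins the voters that are strictly closer to $Q$ than to $P$, and he wins the others. The value of the game is
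\[
\Gamma_{k,\ell}(V) := \max_{|P|=k}\ \min_{|Q|=\ell}\ \bigl|\{v\in V : \dist(v,P)\leq \dist(v,Q)\}\bigr|,
\]
with voters counted according to their multiplicity. A set $P$ attaining the maximum is an \emph{optimal strategy}, and \PlP wins the game if $\Gamma_{k,\ell}(V)\geq n/2$. We only consider $d=1$.

\mypara{Previous work.}
Banik~\etal~\cite{banik} solved the case $k=\ell$ in time exponential in~$k$. De Berg, Kisfaludi-Bak and Mehr~\cite{bkm} gave an $O(kn^4)$ algorithm for arbitrary $k$ and~$\ell$, along with complexity results for $d\geq 2$. Their algorithm guesses a threshold that separates the gains \PlQ collects from those she leaves, and it uses dynamic programming to push the points of \PlP to the right. Every partial solution has to be consistent with the guess. This leads to subproblems with five parameters, strict and loose thresholds, and canonical strategies for both players. The subproblems are then solved by sweeping a planar subdivision with four types of events. The authors ask whether the algorithm can be simplified and sped up.

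In location theory the game is called the absolute $(r,p)$-centroid problem on a path. Spoerhase and Wirth~\cite{sw} proved it NP-hard when the voters have weights written in binary. They also solved the variant in which facilities must lie on vertices, by reducing it to a $k$-sum shortest-path problem, where only a prescribed number of the longest edges of a path are counted. That variant comes with a short list of candidate locations, which our game does not. For $\ell=1$ a left-to-right greedy method works~\cite{sw,lt}, and Maharaj~\cite{maharaj} recently implemented it in $O(n\log n)$ time; he asks whether his sweep extends to $\ell=2$. For general $k$ and $\ell$ we know of no polynomial-time algorithm other than that of~\cite{bkm}.

\mypara{Our results.}
In Section~\ref{sec:main} we compute $\Gamma_{k,\ell}(V)$ and an optimal strategy in $O(n^4)$ time, for any multiset $V$ of $n$ voters in $\Reals^1$ and any $k,\ell\geq 1$. That section alone is a complete proof of the theorem of De Berg~\etal, and it relies on no outside result. Section~\ref{sec:cubic} is optional and lowers the running time to $O(n^3)$. Our time bounds count arithmetic operations and comparisons.

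The simplification comes from treating the threshold as a \emph{price} that \PlQ pays for each point. Every price gives an upper bound on the number of voters she wins, and the right price gives the exact number. Hence we never have to check that a strategy is consistent with the guess, to break ties, or to record how many points \PlQ has used. For a fixed price, each interval between consecutive points of \PlP has its own cost, a small integer that cannot grow when the interval shrinks. It therefore suffices to store, for each number of points and each total cost, how far to the right \PlP can get.

The ingredients have earlier sources. The description of the best answer of \PlQ in Lemma~\ref{lem:gains} is known~\cite{sw,banik,bkm}. The formula for a sum of largest terms in Lemma~\ref{lem:price} is a standard tool in $k$-sum and robust optimization~\cite{pa,ot,bs,prt}, and the link between $k$-sum optimization and competitive location on a path is due to Spoerhase and Wirth. Trying all thresholds and storing rightmost positions in the table are ideas of De Berg~\etal. The function $A_t$ in Section~\ref{sec:reach} is the greedy step for $\ell=1$ in the form given by Maharaj, who also uses the evenly spread strategy in the proof of Lemma~\ref{lem:price}. Our contribution is the observation that the priced costs are monotone, so that these ingredients combine into one recurrence for all~$\ell$.

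\section{A simple algorithm for \texorpdfstring{$d=1$}{d=1}}\label{sec:main}
We first describe the best answer of \PlQ, then express its value as a sum of interval costs, and finally minimize this sum.

\subsection{Notation and basic properties}
Sort the voters as $v_1\leq\cdots\leq v_n$. An extra point never hurts its owner, so we may allow the players \emph{at most} $k$ and \emph{at most} $\ell$ points, with $\dist(v,\emptyset):=\infty$. Points that \PlP does not use can afterwards be put anywhere. We assume $k<n$, since otherwise he can occupy every voter.

A \emph{chain of length $j$} is a sequence $-\infty=p_0\leq p_1\leq\cdots\leq p_j\leq\infty$. Its \emph{intervals} are the $j$ open, possibly empty, intervals $(p_0,p_1),\ldots,(p_{j-1},p_j)$. We write a \emph{strategy} $P$ of \PlP as a chain of length $k+1$ that ends in $\infty$; the points he plays are its finite entries. Let $\loss(P)$ be the largest number of voters \PlQ can win against~$P$. Thus $\Gamma_{k,\ell}(V)=n-\min_P\loss(P)$.

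For $-\infty\leq x\leq y\leq\infty$, let $m(x,y)$ be the number of voters in $(x,y)$. Let $a(x,y)$ be the largest size of a \emph{block} $v_i,\ldots,v_{i+t}$ of consecutive voters such that
\begin{equation}\label{eq:block}
x<v_i \qquad\text{and}\qquad y>\max\bigl(v_{i+t},\ x+2(v_{i+t}-v_i)\bigr),
\end{equation}
or $0$ if there is no such block. Put $b(x,y):=m(x,y)-a(x,y)\geq 0$. We call $a(x,y)$ and $b(x,y)$ the \emph{gains} of $(x,y)$, and we drop the arguments when the interval is clear.

\begin{lemma}\label{lem:gains}
Let $P$ be a strategy, and let $g_1\geq g_2\geq\cdots$ be the $2k+2$ gains of its intervals, followed by zeros. Then $a\geq b$ for every interval of $P$, and $\loss(P)=g_1+\cdots+g_\ell$.
\end{lemma}
\begin{proof}
Player \PlQ cannot win a voter that lies on a point of $P$, and she can win a voter in an interval $(x,y)$ of $P$ only with a point $q\in(x,y)$. Such a point wins exactly the voters $v$ with $(x+q)/2<v<(q+y)/2$, and these are consecutive. Hence a block $v_i,\ldots,v_{i+t}$ inside $(x,y)$ can be won with one point if and only if there is a $q$ with
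\[
\max(x,\ 2v_{i+t}-y)<q<\min(y,\ 2v_i-x).
\]
This happens when both terms on the left are smaller than both terms on the right. Three of these four inequalities follow from $x<v_i\leq v_{i+t}<y$, and the fourth is $y>x+2(v_{i+t}-v_i)$. So the best single point in $(x,y)$ wins $a$ voters.

Points on the leftmost and the rightmost voter of $(x,y)$ together win all $m$ voters of the interval. Neither wins more than $a$, so $m\leq 2a$, that is, $b\leq a$.

Thus the first point in an interval is worth $a$ to \PlQ, the second is worth $b$, and further points are worth nothing. She therefore wins at most $g_1+\cdots+g_\ell$ voters. She can win this many because $a\geq b$: the $\ell$ largest gains can be selected so that the gain $b$ of an interval is only taken together with its gain~$a$.
\end{proof}

\subsection{From gains to additive costs}
For an integer $\tau\geq 0$, the \emph{price}, define
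\[
\cost_\tau(x,y):=\max\bigl(0,\ a(x,y)-\tau,\ m(x,y)-2\tau\bigr).
\]
This is the best profit \PlQ can make in $(x,y)$ if she pays $\tau$ for each point. The cost of a chain is the sum of the costs of its intervals. It is an integer between $0$ and $n$, since $\cost_\tau(x,y)\leq m(x,y)$.

\begin{lemma}\label{lem:price}
Every strategy $P$ and every price $\tau$ satisfy $\loss(P)\leq \ell\tau+\cost_\tau(P)$. If $P$ is optimal, then equality holds for some price $\tau<n/k$.
\end{lemma}
\begin{proof}
Write $z^+:=\max(z,0)$. Since $a\geq b$ and $a+b=m$, an interval of $P$ has cost $(a-\tau)^+ +(b-\tau)^+$. By Lemma~\ref{lem:gains},
\[
\loss(P)\ =\ \ell\tau+\sum_{r=1}^{\ell}(g_r-\tau)\ \leq\ \ell\tau+\sum_{r\geq 1}(g_r-\tau)^+\ =\ \ell\tau+\cost_\tau(P),
\]
with equality for $\tau=g_\ell$.

To bound $g_\ell$, consider the strategy that occupies every $\lceil n/k\rceil$-th voter. It uses at most $k$ points and leaves fewer than $n/k$ voters in each interval, so its loss is less than $\ell n/k$. An optimal $P$ therefore has $\ell g_\ell\leq\loss(P)<\ell n/k$.
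\end{proof}

\subsection{Computing the reach function}\label{sec:reach}
Next we determine how far an interval starting at $x$ can extend within a given cost. For integers $t,c\geq 0$ define
\begin{align*}
A_t(x)&:=\min_i\ \max\bigl(v_{i+t},\ x+2(v_{i+t}-v_i)\bigr),\\
M_t(x)&:=\min_i\ v_{i+t},\\
\reach_\tau(x,c)&:=\min\bigl(A_{c+\tau}(x),\ M_{c+2\tau}(x)\bigr).
\end{align*}
Here $i$ ranges over the indices $1\leq i\leq n-t$ with $v_i>x$, and an empty minimum is~$\infty$. Evaluating these formulas takes $O(n)$ time.

\begin{lemma}\label{lem:reach}
The value $\reach_\tau(x,c)$ is at least $x$ and is non-decreasing in~$x$. For $y\geq x$ we have $\cost_\tau(x,y)\leq c$ if and only if $y\leq\reach_\tau(x,c)$.
\end{lemma}
\begin{proof}
Every term in the minima defining $A_t(x)$ and $M_t(x)$ exceeds~$x$. When $x$ grows, no term decreases and no new term appears. This proves the first statement.

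Removing the last voter from a block of two or more voters preserves~\eqref{eq:block}. So $a(x,y)>t$ if and only if some block of exactly $t+1$ voters satisfies~\eqref{eq:block}, which means $y>A_t(x)$. Likewise, $m(x,y)>t$ if and only if $y>M_t(x)$. Finally, $\cost_\tau(x,y)\leq c$ says that $a(x,y)\leq c+\tau$ and $m(x,y)\leq c+2\tau$.
\end{proof}

\subsection{The dynamic-programming algorithm}
For a price $\tau$ and integers $j\geq 1$ and $s\geq 0$, define
\begin{equation}\label{eq:dp}
X_\tau(0,s):=-\infty,\qquad
X_\tau(j,s):=\max_{c\in\{0,\ldots,s\}}\ \reach_\tau\bigl(X_\tau(j-1,s-c),\,c\bigr).
\end{equation}

\begin{lemma}\label{lem:dp}
$X_\tau(j,s)$ is the largest last entry of a chain of length $j$ and cost at most~$s$.
\end{lemma}
\begin{proof}
We use induction on $j$; the case $j=0$ is trivial. Let $c$ attain the maximum in~\eqref{eq:dp}. By induction, some chain of length $j-1$ and cost at most $s-c$ ends in $X_\tau(j-1,s-c)$. By Lemma~\ref{lem:reach}, appending $X_\tau(j,s)$ to it gives a chain of cost at most~$s$.

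Conversely, let $p_0,\ldots,p_j$ be any chain of cost at most $s$, and now put $c:=\cost_\tau(p_{j-1},p_j)$. Then $p_{j-1}\leq X_\tau(j-1,s-c)$ by induction, and Lemma~\ref{lem:reach} gives
\[
p_j\ \leq\ \reach_\tau(p_{j-1},c)\ \leq\ \reach_\tau\bigl(X_\tau(j-1,s-c),c\bigr)\ \leq\ X_\tau(j,s).\qedhere
\]
\end{proof}

The whole algorithm consists of three steps.
\begin{enumerate}
\item Compute $X_\tau(j,s)$ from~\eqref{eq:dp} for all integers $0\leq\tau<n/k$, $0\leq j\leq k+1$ and $0\leq s\leq n$. For $j\geq 1$, store a maximizing $c$ with each entry.
\item Among the pairs $(\tau,s)$ with $X_\tau(k+1,s)=\infty$, choose one that minimizes $\ell\tau+s$.
\item Report the value $n-(\ell\tau+s)$, and the chain obtained by following the stored choices back from $X_\tau(k+1,s)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For any multiset $V$ of $n$ voters in $\Reals^1$ and any integers $k,\ell\geq 1$, the value $\Gamma_{k,\ell}(V)$ and an optimal strategy for \PlP can be computed in $O(n^4)$ time, and hence in $O(kn^4)$ time.
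\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dp}, we have $X_\tau(k+1,s)=\infty$ if and only if some strategy $P$ has $\cost_\tau(P)\leq s$, and then the stored choices give such a strategy. All costs lie in $\{0,\ldots,n\}$. So the algorithm minimizes $\ell\tau+\cost_\tau(P)$ over all strategies $P$ and all prices $\tau<n/k$. By Lemma~\ref{lem:price}, this minimum equals $\min_P\loss(P)$ and every strategy attaining it is optimal.

Since $k<n$, there are $\lceil n/k\rceil(k+2)(n+1)=O(n^2)$ table entries. Each needs $O(n)$ evaluations of the reach function, and each evaluation takes $O(n)$ time.
\end{proof}

\noindent\emph{Remark.}
Every finite table entry is a voter coordinate plus at most $k$ terms of the form $2(v_{i+t}-v_i)$. For rational coordinates the algorithm is therefore also polynomial in the bit model.

\section{A cubic-time implementation}\label{sec:cubic}
The algorithm evaluates $\reach_\tau(x,c)$ for the same $x$ and many values of~$c$. Doing these evaluations together saves a factor~$n$.

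\begin{lemma}\label{lem:batch}
After $O(n^3)$ preprocessing time, the values $A_t(x)$ and $M_t(x)$ for any given $x$ and all $0\leq t<n$ can be computed in $O(n)$ time in total.
\end{lemma}
\begin{proof}
For $1\leq i\leq n$, $i-1\leq j\leq n$ and $0\leq t<n$ we precompute
\[
w(i,j,t):=\min\{v_{h+t}-v_h : i\leq h\leq j-t\},
\]
the smallest width of a block of $t+1$ voters among $v_i,\ldots,v_j$, or $\infty$ if there is none. Increasing $j$ by one adds at most one term to the minimum, so this takes $O(n^3)$ time. The function $w$ is non-increasing in~$j$. It is non-decreasing in $t$, because a block of $t+2$ voters contains a block of $t+1$ voters.

Put $v_h:=\infty$ for $h>n$. If $x\geq v_n$, all requested values are~$\infty$. Otherwise let $i$ be the first index with $v_i>x$. Then $M_t(x)=v_{i+t}$, and for $x=-\infty$ also $A_t(x)=v_{i+t}$. For finite $x$ we have
\[
A_t(x)=\min_{i\leq j\leq n}\ \max\bigl(v_j,\ x+2w(i,j,t)\bigr).
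\]
Indeed, the right-hand side minimizes $\max(v_j,\,x+2(v_{h+t}-v_h))$ over all pairs $h,j$ with $i\leq h$ and $h+t\leq j\leq n$, and for fixed $h$ the best choice is $j=h+t$.

Let $j_t$ be the first $j\in\{i,\ldots,n\}$ with $v_j\geq x+2w(i,j,t)$, or $n+1$ if there is none. As $v_j$ is non-decreasing and $w$ is non-increasing in~$j$, we get
\[
A_t(x)=\min\bigl(v_{j_t},\ x+2w(i,j_t-1,t)\bigr).
\]
As $w$ is non-decreasing in $t$, we have $j_0\leq j_1\leq\cdots\leq j_{n-1}$. One left-to-right scan therefore finds all these indices in $O(n)$ time.
\end{proof}

For $t\geq n$ we have $A_t(x)=M_t(x)=\infty$. Applying Lemma~\ref{lem:batch} once to each of the $O(n^2)$ table entries, as soon as that entry is known, thus supplies all values of the reach function used in~\eqref{eq:dp}. Each maximum in~\eqref{eq:dp} then takes $O(n)$ time, which gives the following bound.

\begin{theorem}\label{thm:cubic}
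For any multiset $V$ of $n$ voters in $\Reals^1$ and any integers $k,\ell\geq 1$, the value $\Gamma_{k,\ell}(V)$ and an optimal strategy for \PlP can be computed in $O(n^3)$ time.
\end{theorem}

\section{Concluding remarks}
Charging the second player for her points reduces the game on a line to a single recurrence. The resulting algorithm is both simpler and faster than that of De Berg~\etal~\cite{bkm}, which answers their question. We do not know whether $O(n^2)$ time is possible for all $k$ and~$\ell$.

Positive integer weights can be treated as multiplicities, so our bounds hold for weighted voters with $n$ equal to the total weight. A remark in~\cite{bkm} sketches a weighted extension whose running time does not depend on the weights. That remark is separate from the theorem reproved here, and we make no such claim: for weights written in binary the problem is NP-hard~\cite{sw}.

\end{document}
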